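# Diversity Subsampling: A Short Proof of Convergence to an I.I.D. Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity subsampling draws points from a large data set without replacement, with weights chosen so that the subsample follows a desired distribution. Shang, Apley, and Mehrotra showed that if the weights are bounded, a subsample of fixed size converges in distribution to an i.i.d. sample from the target as the data set grows. We derive their theorem from symmetry and one application of Jensen's inequality, without induction, coupling, or any limit theorem of probability. The proof gives convergence in total variation with an explicit error bound. One further line, using bounded convergence, removes the assumption that the weights are bounded.

## 1. Introduction

Diversity subsampling aims to cover the data space evenly with a small part of a large data set. It is useful when responses can be collected for only a few of the available cases, as in active learning.

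Suppose the data are $N$ independent and identically distributed (i.i.d.) observations with density $f$, and we want $n$ of them that resemble an i.i.d. sample from a density $g$. The generalized diversity subsampling (DS) algorithm of Shang et al. (2022) selects points one at a time, without replacement, with probabilities proportional to $g/f$. Their main theorem states that if $g/f$ is bounded and $n$ is fixed, the selected points converge jointly in distribution to $n$ independent draws from $g$ as $N\to\infty$. They prove it for one draw by the strong law of large numbers, and then argue by induction on $n$.

Several earlier lines of work concern the same selection rule. It is a form of sampling/importance resampling (Rubin 1987, Smith and Gelfand 1992), a connection made in the journal version (Shang et al. 2023). Skare et al. (2003) study the convergence of such resampling with and without replacement. For size-biased sampling of positive random variables, Barouch and Kaufman found the exact joint density of the first $n$ draws, and Pitman and Tran (2015, Proposition 1) derive that formula by symmetry. Chatterjee et al. (2023, Section 3) compare weighted sampling with and without replacement for fixed weights. For a single resampled point, Huggins and Roy (2019, Equation (4.3) of the arXiv version) use Jensen's inequality to bound its density from below, and hence to control its total variation error.

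The last of these arguments is the closest to ours, and we borrow its Jensen step. We also borrow the symmetry step from the Barouch–Kaufman formula. Our contribution is to notice that the one-draw argument can handle all $n$ draws at once. Only a lower bound on probabilities is needed, and removing a point can only raise the selection probabilities of the remaining points. The changing denominators can therefore all be replaced by the total weight, and the dependence between draws never has to be estimated.

Section 2 specifies the selection rule. Section 3 contains the complete proof, which uses none of the works cited above. Section 4 compares it with other proofs, and Section 5 concludes.

## 2. The Generalized DS Algorithm

Let $X_1,\dots,X_N\in\mathbb R^q$ be i.i.d. with density $f$, and let $G$ be a target distribution with density $g$. As in Shang et al. (2022), we assume that the support $S_g=\{g>0\}$ is contained in $S=\{f>0\}$. Put $w=g/f$ on $S$ and $w=0$ elsewhere, and write $W_i=w(X_i)$. Then

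$$
wf=g \qquad\text{and}\qquad E[W_i]=1. \tag{1}
$$

The algorithm selects indices $J_1,\dots,J_n$ in turn. At step $k$, each index $i$ not yet selected is chosen with probability

$$
P(J_k=i\mid X_1,\dots,X_N,J_1,\dots,J_{k-1})
=\frac{W_i}{\sum_{j\notin\{J_1,\dots,J_{k-1}\}}W_j}. \tag{2}
$$

Constant factors cancel in (2), so $g$ need only be known up to a constant. If all remaining weights are zero, the next index may be chosen in any way. Elsewhere we read $0/0$ as $0$.

We denote the subsample by $\boldsymbol Z_N=(X_{J_1},\dots,X_{J_n})$, and the law of $n$ independent draws from $G$ by $G^n$. As in the original theorem, the weights use the true density $f$ rather than an estimate.

## 3. Theoretical Performance Analysis

Lemma 1 bounds the law of the subsample from below, and Theorem 1 deduces convergence.

**Lemma 1.** *Let $N>n\ge1$ and $m=N-n$. For $\boldsymbol z=(z_1,\dots,z_n)$, let $s(\boldsymbol z)=w(z_1)+\dots+w(z_n)$. Then for every Borel set $A\subset(\mathbb R^q)^n$,*

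$$
P(\boldsymbol Z_N\in A)\;\ge\;\int_A\Big(1+\frac{s(\boldsymbol z)}{m}\Big)^{-n}\,G^n(d\boldsymbol z).
$$

*Proof.* The denominator in (2) is at most $W_1+\dots+W_N$. So, given the data, any ordered tuple $(i_1,\dots,i_n)$ of distinct indices is selected with probability at least

$$
\frac{W_{i_1}\cdots W_{i_n}}{(W_1+\dots+W_N)^n}. \tag{3}
$$

Multiply (3) by $I_A(X_{i_1},\dots,X_{i_n})$, take expectations, and sum over the tuples. There are at least $m^n$ tuples, and they contribute equally because the data are i.i.d. The sum $R=W_{n+1}+\dots+W_N$ is independent of $X_1,\dots,X_n$ and has mean $m$. Hence

$$
\begin{aligned}
P(\boldsymbol Z_N\in A)
&\ge m^n\,E\left[I_A(X_1,\dots,X_n)\,\frac{W_1\cdots W_n}{(W_1+\dots+W_n+R)^n}\right]\\
&= m^n\int_A E\big[(s(\boldsymbol z)+R)^{-n}\big]\,G^n(d\boldsymbol z)\\
&\ge m^n\int_A (s(\boldsymbol z)+m)^{-n}\,G^n(d\boldsymbol z).
\end{aligned}
$$

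The equality integrates over $X_1,\dots,X_n$ using $wf=g$. The last step is Jensen's inequality for the convex function $t\mapsto t^{-n}$ on $(0,\infty)$, which applies because $s>0$ almost everywhere under $G^n$. ∎

**Theorem 1.** *In the setting of Section 2, fix $n\ge1$ and define*

$$
\Delta_N=\sup_A\big|P(\boldsymbol Z_N\in A)-G^n(A)\big|,
$$

*where $A$ ranges over the Borel sets.*

*(a) If $g/f\le B<\infty$ on $S$, then $\Delta_N\le n^2B/(N-n)$ for every $N>n$.*

*(b) Even if $g/f$ is unbounded, $\Delta_N\to0$ as $N\to\infty$.*

*In either case, $\boldsymbol Z_N$ converges in distribution to $n$ i.i.d. random vectors with distribution $G$.*

*Proof.* Let $h_N=1-(1+s/m)^{-n}$, which takes values in $[0,1]$. By Lemma 1,

$$
G^n(A)-P(\boldsymbol Z_N\in A)\le\int h_N\,dG^n \qquad\text{for every } A.
$$

Replacing $A$ by its complement changes the sign of the left side, so $\Delta_N\le\int h_N\,dG^n$.

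For (a), Bernoulli's inequality $(1+t)^{-n}\ge1-nt$ gives $h_N\le ns/m\le n^2B/m$. For (b), $h_N\to0$ pointwise, so the integral tends to zero by bounded convergence. Taking $A$ to be a lower orthant gives convergence of the joint distribution functions. ∎

Part (a) already contains the full theorem of Shang et al. (2022, Section 4). Part (b) with $n=1$ contains their preliminary lemma.

**Remark 1.** The uniform DS algorithm is the case in which $g$ is constant on a set $S_g\subset S$ of finite positive volume. Here $g/f$ is bounded only if $f$ is bounded away from zero on $S_g$. Part (b) does not require this. For example, it covers a uniform target on $(0,1)$ when $f(x)=2x$ on that interval.

**Remark 2.** The selection rule enters the proof only through the lower bound (3). For sampling with replacement, that bound holds with equality whenever the total weight is positive. Theorem 1 therefore also holds for the with-replacement algorithm DS-WR, whose proof Shang et al. (2022) omit.

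Because the bound in (a) holds for every $N>n$, it also allows the subsample to grow with the data set. For bounded weights, the total variation error tends to zero whenever $n=o(\sqrt N)$.

## 4. Comparison with Other Proofs

We compare the proof of Theorem 1(a) with the original proof, and with two shorter routes that can be assembled from the literature.

**Induction on the draws.** Shang et al. (2022) use the strong law and bounded convergence for the first draw. Their inductive step adds the continuous mapping theorem, the Borel–Cantelli lemma, Slutsky's theorem, and uniform integrability.

**Reduction to sampling with replacement.** One can apply the strong law to the weighted empirical distribution, and then remove the conditioning on the data by bounded convergence. This settles sampling with replacement. One must then bound the distance between the two sampling schemes by the probability of a repeated index (Chatterjee et al. 2023, proof of Theorem 3.2; see also the coupling of Ben-Hamou et al. 2018). Finally, one must show that this probability tends to zero.

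**The exact joint density.** One can extend the Barouch–Kaufman formula to general weights, treating zero weights separately. The formula involves the expectation of a product of $n$ dependent random ratios. A law of large numbers gives the limit of the product. A further argument, such as Fatou's lemma, takes the limit through the expectation and on to the probability measures. This route can also give Theorem 1(b), and we claim no priority for that statement.

All three routes show that the average weight is close to $1$ and then carry that limit through an expectation. Lemma 1 needs neither step, since convexity lets it replace the random sum $R$ by its mean. It also needs no induction, no estimate of repeated indices, and no exact formula for the law of the subsample.

The first comparison refers to the June 2022 preprint. We did not have access to the full texts of Shang et al. (2023) or Skare et al. (2003), so we make no line-by-line comparison with their proofs.

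## 5. Conclusions

The convergence theorem for diversity subsampling follows from one lower bound on the law of the whole subsample. That bound comes from enlarging the denominators, using the symmetry of the data, and applying Jensen's inequality. It gives convergence in total variation for every target density whose support lies within that of the data, with or without replacement. When the weights are bounded by $B$, the error is at most $n^2B/(N-n)$.

## References

Ben-Hamou A, Peres Y, Salez J (2018) Weighted sampling without replacement. *Brazilian Journal of Probability and Statistics* 32(3):657–669.

Chatterjee S, Diaconis P, Kim GB (2023) Enumerative theory for the Tsetlin library. arXiv:2306.16521.

Huggins JH, Roy DM (2019) Sequential Monte Carlo as approximate sampling: Bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs. *Bernoulli* 25(1):584–622. arXiv:1503.00966.

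Pitman J, Tran NM (2015) Size-biased permutation of a finite sequence with independent and identically distributed terms. *Bernoulli* 21(4):2484–2512.

Rubin DB (1987) Comment on "The calculation of posterior distributions by data augmentation." *Journal of the American Statistical Association* 82(398):543–546.

Shang B, Apley DW, Mehrotra S (2022) Diversity subsampling: Custom subsamples from large data sets. arXiv:2206.10812, June 2022 version.

Shang B, Apley DW, Mehrotra S (2023) Diversity subsampling: Custom subsamples from large data sets. *INFORMS Journal on Data Science* 2(2):161–182.

Skare Ø, Bølviken E, Holden L (2003) Improved sampling-importance resampling and reduced bias importance sampling. *Scandinavian Journal of Statistics* 30(4):719–737.

Smith AFM, Gelfand AE (1992) Bayesian statistics without tears: A sampling–resampling perspective. *The American Statistician* 46(2):84–88.
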